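# How small can the penalty be? An exact test for strong consistency of PCA dimension estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ubaru, Seghouane and Saad estimate the dimension $q$ of a principal subspace by a criterion with penalty weight $C_n$. They show strong consistency when the data dimension $p$ is fixed, $C_n/n\to0$ and $C_n/\log\log n\to\infty$. We replace the last condition by a necessary and sufficient one, and we let $p=p_n$ be any nondecreasing sequence. If the signal is detectable and the penalty is regular, the estimator is strongly consistent exactly when an explicit series converges. For fixed $p$ the critical penalty is $2\log\log n/(p-q-1)$ to first order. For growing $p$ we obtain a penalty that is strongly consistent down to the spectral phase transition. The main tool is a Kolmogorov–Erdős test for the norm of a growing Gaussian matrix, valid at all aspect ratios.

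## 1 Introduction

Principal component analysis and array signal processing both require a decision on how many eigenvalues of a sample covariance matrix carry signal. An information criterion makes this decision through a penalty. A large penalty hides weak signals, while a small one lets noise be counted again and again as data accumulate. We locate the boundary at which the second failure begins.

**Prior Work:** Information criteria for this problem go back to Wax and Kailath [2]. For fixed $p$, Zhao, Krishnaiah and Bai [3] proved strong consistency of likelihood criteria when $C_n/\log\log n\to\infty$ and $C_n/n\to0$. The main theorem of Ubaru, Seghouane and Saad [1] uses the same conditions for a criterion suited to Krylov methods. Hu et al. [4] allow any $C_n\to\infty$ with $C_n=o(n)$, but obtain consistency in probability. A sharp $\log\log n$ penalty was found for autoregressions by Hannan and Quinn [5].

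For $p/n\to\gamma>0$, Bai, Choi and Fujikoshi [6] analyzed AIC and BIC, and Drton, McCormack and Windisch [7] analyzed the singular BIC. Chakraborty, Mukherjee and Chakrabarti [8] obtained strong consistency at any preassigned distance above the Baik–Ben Arous–Péché (BBP) threshold [9], and weak consistency with no preassigned distance. A Lanczos estimator for this regime appears in [10]. These results do not resolve the penalty at the scale of the noise fluctuations.

The almost sure fluctuations of a top eigenvalue were studied by Paquette and Zeitouni [11] for the GUE, and by Bao et al. [12] for Wigner matrices. The closest result to ours is that of Yang [13]. It gives the leading constants for nested complex sample covariance matrices, not necessarily Gaussian, when $p_n/n\to\gamma>0$ and $p_n$ has bounded increments.

**Contributions:** Theorem 2 gives a series test for strong consistency of the criterion of [1].

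- It covers bounded, slowly growing, proportional and arbitrarily fast growing $p_n$, with jumps allowed.
- It decides the boundary cases that a leading constant leaves open, as the Kolmogorov–Erdős test [14] does for random walks.
- It holds both for the minimizer over all orders and for the stopping rule used in the algorithm of [1].

As in [1], the data are Gaussian, $q$ is fixed and the noise variance is known. Our plan for the noise eigenvalue (tail bound, martingale interpolation, decorrelation) follows [11, 12]. The new work is to carry out each step up to absolute constants, uniformly in both dimensions.

## 2 Preliminaries

**Notation:** We write $L_n=\log\log n$ and $x_+=\max(x,0)$. The symbols $\lesssim$ and $\asymp$ hide constants. These are absolute in Propositions 1–3, and may depend on the model in Appendix B. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The singular values of the upper left $m\times n$ corner of an infinite Gaussian matrix are $s_1(m,n)\ge s_2(m,n)\ge\cdots$, padded with zeros. We put $s(m,n)=s_1(m,n)$.

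**Problem Formulation:** Fix $q\ge0$ and $\sigma>0$, and let $p=p_n\ge q+2$ be nondecreasing. At stage $n$ we observe
$$\mathbf x_i=\mathbf M_p\mathbf s_i+\sqrt\sigma\,\mathbf n_i^{(p)},\qquad i=1,\dots,n.$$
The vectors $\mathbf s_i\in\mathbb R^q$ and the infinite sequences $\mathbf n_i$ have independent $\mathcal N(0,1)$ entries, and $\mathbf n_i^{(p)}$ holds the first $p$ entries of $\mathbf n_i$. The $p\times q$ matrix $\mathbf M_p$ has rank $q$. Deleting the last row of $\mathbf M_{p+1}$ is assumed to leave a matrix with the column space of $\mathbf M_p$. Thus sensors may be added, and the signal may be rescaled when they are. Constant $p$ is the model of [1].

Let $\lambda_q$ be the $q$th eigenvalue of $\mathbf\Sigma_p=\mathbf M_p\mathbf M_p^T+\sigma\mathbf I$. Let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $\frac1n\mathbf{XX}^T$, where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$. Put
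$$m_n=p_n-q,\qquad r_n=\min(p_n,n),\qquad\gamma_n=p_n/n,\qquad\alpha_n=\lambda_q/\sigma-1.$$
The spaces $\ker\mathbf M_p^T$ are nested. In nested orthonormal bases, the projections of $\mathbf X/\sqrt\sigma$ on them are the $m_n\times n$ corners of one Gaussian matrix. By interlacing,
$$n\ell_{q+j}/\sigma\le s_j(m_n,n)^2.\tag{1}$$

## 3 Proposed Method

We keep the criterion of [1],
$$IC(k)=\frac n{2\sigma^2}\sum_{i>k}(\ell_i-\sigma)^2-C_n\frac{(p-k)(p-k-1)}2,\qquad 0\le k\le p-1.$$
Throughout, $\hat k_n$ denotes either a minimizer of $IC$, or the first $k$ with $IC(k+1)>IC(k)$ (and $p-1$ if there is none). We have
$$2n\,[IC(k)-IC(k-1)]=2nC_n(p-k)-(n\ell_k/\sigma-n)^2.\tag{2}$$
So $q+1$ is preferred to $q$ whenever $n\ell_{q+1}/\sigma$ exceeds
$$b_n^2:=n+\sqrt{2n(m_n-1)C_n}.\tag{3}$$

We measure thresholds on the following scale. At size $(m,n)$ put $\mu=m-1$ and $\nu=n-1$. For $a\ge0$ define
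$$A=\sqrt{\nu+a^2},\qquad B=\sqrt{\mu+a^2},\qquad b_{m,n}(a)=A+B,$$
$$I_{m,n}(a)=\int_0^a\Big(\frac{2t^2}{\sqrt{\mu+t^2}}+\frac{2t^2}{\sqrt{\nu+t^2}}\Big)dt=a(A+B)-\sum_{d=\mu,\nu}d\,\operatorname{arsinh}\frac a{\sqrt d}.$$
The point $b=b_{m,n}(a)$ has *parameter* $a$ and *level* $I_{m,n}(a)$. Points below $b_{m,n}(0)$ have parameter and level zero. The level is a finite-size form of the known large deviation rate of the top Wishart eigenvalue [15].

For $p_n\to\infty$ at most polynomially, we propose the penalty
$$C_n=\frac{(b^2-n)^2}{2n(p-1)},\quad\text{where } b \text{ has level } c\Lambda_n \text{ at size }(p,n),\quad\Lambda_n=\tfrac13\log r_n+L_n,\tag{4}$$
with any fixed $c>1$. It does not involve $q$.

### 3.1 Derivation

Put $\phi(I)=(1+I)^{-1/2}e^{-I}$, and let $I_0$ be a large absolute constant. The proofs for this subsection are in Appendix A. We first need the law of the norm at a single size.

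**Proposition 1.** *If $b$ has parameter $a$ and level $I\ge I_0$, the density of $s(m,n)$ at $b$ is $\asymp a\phi(I)$, and $\mathbb P(s(m,n)\ge b)\asymp\phi(I)$.*

Nearby sizes together count as one trial.

**Proposition 2.** *Let $(m_i,n_i)$ be a path from $(m,n)$ to $(m',n')$, nondecreasing in both coordinates. If $I=I_{m,n}(a)\ge I_0$ and $a^2\log\frac{m'n'}{mn}\le1$, then*
$$\mathbb P\big(s(m_i,n_i)\ge b_{m_i,n_i}(a)\text{ for some }i\big)\lesssim\phi(I).$$

Distant sizes count as separate trials.

**Proposition 3.** *Let $m\le m'$ and $n\le n'$. Let $b,b'$ have levels $I_0\le I\le I'$ at sizes $(m,n)$ and $(m',n')$ respectively, and let $a$ be the parameter of $b'$. Evaluate $A,B$ and $A',B'$ at the two sizes with this $a$, and put $\rho=a^2\log\frac{A'B'}{AB}$. Then*
$$\mathbb P\big(s(m,n)\ge b,\ s(m',n')\ge b'\big)\lesssim\phi(I)\big(\phi(I')+e^{-c\rho^{1/3}}\big).$$

For thresholds $b_n$ with parameters $a_n$ and levels $I_n$ at sizes $(m_n,n)$, define
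$$\mathcal S=\sum_n\omega_n\,\phi(I_n),\qquad\omega_n=\min\Big\{1,\ (1+a_n^2)\log\frac{n\,m_n}{(n-1)\,m_{n-1}}\Big\}.\tag{5}$$

**Theorem 1.** *Let $m_n$ and $I_n\ge I_0$ be nondecreasing. The probability that $s(m_n,n)\ge b_n$ infinitely often is $0$ if $\mathcal S<\infty$, and $1$ if $\mathcal S=\infty$. In the second case, any events $E_n\subset\{s(m_n,n)\ge b_n\}$ with $\mathbb P(E_n)\gtrsim\phi(I_n)$ occur infinitely often with positive probability.*

### 3.2 Krylov subspace methods

A Krylov method returns Ritz values $\tilde\ell_k\le\ell_k$. With these we use the one-sided form of (2). Let $\tilde k_n$ be the first $k$ such that
$$\tilde\ell_{k+1}<\sigma\Big(1+\sqrt{2C_n(p-k-1)/n}\Big).$$
Under this rule an unconverged noise eigenvalue cannot cause overestimation.

## 4 Analysis

### 4.1 Strong consistency

From now on $a_n$, $I_n$ and $\mathcal S$ refer to the threshold (3). We use three conditions, of which the first two are void if $q=0$.

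- **(S1)** $\liminf\alpha_n/\sqrt{\gamma_n}>1$ and $n\alpha_n^2/L_n\to\infty$.
- **(S2)** $\limsup\big(\sqrt{2\gamma_nC_n}-\gamma_n\big)\big/\big(\alpha_n+\gamma_n/\alpha_n\big)<1$.
- **(R)** $I_n$ stays within a bounded distance of a nondecreasing sequence.

Condition (S1) places the signal above the BBP threshold and the iterated logarithm scale. Condition (S2) says that the penalty does not hide the weakest outlier. For fixed $p$, (S1) is automatic and (S2) follows from $C_n/n\to0$. Condition (R) is the usual monotonicity hypothesis of integral tests.

**Theorem 2.** *Let $p_n\ge q+2$ be any nondecreasing sequence, and assume (S1), (S2) and (R).*

*(a) If $\mathcal S<\infty$, then almost surely $\hat k_n=q$ for all large $n$.*

*(b) If $\mathcal S=\infty$, then almost surely $\hat k_n>q$ for infinitely many $n$.*

**Corollary 1.** *In case (a), suppose that $\ell_k-\tilde\ell_k=o(\sigma\alpha_n)$ almost surely for $k\le q$. Then almost surely $\tilde k_n=q$ for all large $n$.*

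The proofs for this section are in Appendix B.

### 4.2 Performance Analysis

We first evaluate the test in the setting of [1].

**Corollary 2.** *Let $p$ be fixed, and let $C_n>0$ be nondecreasing with $C_n/n\to0$. Then $\hat k_n$ is strongly consistent if and only if*
$$\sum_n\frac1n\,C_n^{(p-q)/2}\,e^{-(p-q-1)C_n/2}<\infty.$$

Thus $C_n=cL_n$ is strongly consistent exactly when $c>2/(p-q-1)$. At the next order, $C_n=(2L_n+c\log L_n)/(p-q-1)$ is strongly consistent exactly when $c>p-q+2$. The theorem of [1] covers none of these penalties.

**Corollary 3.** *Let $p_n\le n^{O(1)}$.*

*(i) Under (S1) and (S2), the penalty with $I_n=c\Lambda_n$ is strongly consistent if and only if $c>1$.*

*(ii) If $p_n/L_n\to\infty$, the penalty (4) is strongly consistent for every $q$ and every signal with $\liminf\alpha_n/\sqrt{\gamma_n}>1$.*

Expanding the equation $I_n=\Lambda_n$ shows three regimes for the critical penalty $C_n^*$.

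- If $p=o(L_n)$, then $C_n^*\sim2L_n/(p-q-1)$.
- If $p/L_n\to\kappa\in(0,\infty)$, then $C_n^*\to2\cosh^2w$, where $\sinh w\cosh w-w=1/\kappa$.
- If $p/L_n\to\infty$, then $C_n^*\sim(2+\sqrt{\gamma_n})^2/2$. More precisely, with $\mu=p-q-1$ and $\nu=n-1$,
$$b_n^2=(\sqrt\mu+\sqrt\nu)^2+(1+o(1))(\sqrt\mu+\sqrt\nu)\big(\mu^{-1/2}+\nu^{-1/2}\big)^{1/3}\big(\tfrac32\Lambda_n\big)^{2/3}.$$

For $p\asymp n$ the last factor is asymptotic to $(\frac12\log n)^{2/3}$, which agrees with the constant for real Wigner matrices in [12].

## Appendix A. Proofs for the derivation

All levels here exceed an absolute constant, which may increase from one statement to the next. We write $a(x),A(x),B(x)$ for the quantities attached to a point $x$ at the size under discussion.

**Elementary facts.** With $D=\min(A,B)$ and $r=\min(m,n)$, the definitions give
$$\frac{dI}{db}=2a,\qquad I\asymp\frac{a^3}D,\qquad I\le2a^2,\qquad b-b_{m,n}(0)\asymp\frac Ia,\tag{6}$$
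$$r^{1/3}I^{2/3}\lesssim a^2\lesssim I+r^{1/3}I^{2/3}.\tag{7}$$
As functions of $a$, the ratio $I/a^2$ is nondecreasing and $I/a^3$ is nonincreasing. Hence moving $b$ by at most $cI/a$, with $c$ small, changes $a$ by at most $a/8$. At fixed $a$, both $I$ and $db/da$ are nonincreasing in $m$ and $n$.

**Conditioning on the norm.** Let $y_1\ge\dots\ge y_\mu$ be the singular values of a $\mu\times\nu$ Gaussian matrix. Integrating the Wishart eigenvalue density as in [16] shows that $s(m,n)$ has density
$$f(b)=c_{m,n}b^{\nu-\mu}e^{-b^2/2}h(b),\qquad h(b)=\mathbb E\prod_{j\le\mu}(b^2-y_j^2)_+,\qquad c_{m,n}=\frac{2^{(3-m-n)/2}\sqrt\pi}{\Gamma(m/2)\Gamma(n/2)}.$$
Given $s_1=u$, the law $\mathbb P_u$ of $(s_2,\dots,s_m)$ is the law of $y$ reweighted by $\prod(u^2-y_j^2)_+$.

These densities are multivariate totally positive of order two, so increasing functions are positively correlated [17]. Reweighting such a law by a nonnegative decreasing function therefore lowers it stochastically. In particular,
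$$\mathbb P_u\le_{st}\mathbb P_\beta\le_{st}\text{law of }y\qquad(u\le\beta).\tag{8}$$

### Proof of Proposition 1

*Step 1: the untruncated product.* Put
$$P(b)=\mathbb E\prod(b^2-y_j^2)=\sum_k(-1)^kk!\binom\mu k\binom\nu kb^{2(\mu-k)}.$$
By Laguerre's equation, $v=b^{\nu-\mu+1/2}e^{-b^2/2}P$ satisfies $v''=(F+g)v$, where
$$F=4a^2-2=b^2+(\nu-\mu)^2b^{-2}-2(\mu+\nu+1),\qquad g=-1/(4b^2).$$
The Liouville–Green theorem [18, Ch. 6, Thm. 2.1] says that the decaying solution is a constant multiple of $F^{-1/4}e^{-\int F^{1/2}}(1+\epsilon)$, where
$$|\epsilon|\le e^{V/2}-1,\qquad V=\int_b^\infty\big|F^{-1/4}(F^{-1/4})''-gF^{-1/2}\big|.$$
Here $F'=8AB/b\le8D$, $0\le F''\le8$ and $db\le2a\,da/D$. So $V\lesssim\int D^2a^{-5}db\lesssim D/a^3\asymp1/I$.

Next, $F^{1/2}=2a-\frac1{2a}+O(a^{-3})$, and $\int\frac{db}{2a}=\frac12\log((A+a)(B+a))$. Since $AB/b\asymp D$, we obtain
$$c_{m,n}b^{\nu-\mu}e^{-b^2/2}P(b)\asymp K\,(D/a)^{1/2}e^{-I}\asymp K\,a\phi(I),\tag{9}$$
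with $K$ independent of $b$. As $b\to\infty$, we have $e^{-I}\sim b^{\mu+\nu}e^{-b^2/2}(e/\mu)^{\mu/2}(e/\nu)^{\nu/2}$, where a factor with $\mu=0$ or $\nu=0$ equals $1$. Stirling's formula gives $c_{m,n}\asymp(e/\mu)^{\mu/2}(e/\nu)^{\nu/2}$. Hence $K\asymp1$.

*Step 2: comparison of $h$ and $P$.* If $\min(\mu,\nu)=0$ then $h=P$. Otherwise let $h_j$ be the expectation of $\prod|b^2-y_i^2|$ on the event that exactly $j$ of the $y_i$ exceed $b$. Then $h=h_0$ and $P=\sum(-1)^jh_j$.

Given $y_1,\dots,y_j$, the remaining values have the law for size $(\mu-j)\times(\nu-j)$, reweighted by a decreasing function. Absorb $\prod_{i>j+1}(b^2-y_i^2)_+$ into this weight. The integrands of $h_{j+1}$ and $h_j$ then differ only in the factors $(y_{j+1}^2-b^2)_+$ and $(b^2-y_{j+1}^2)_+$. The first is increasing and the second is decreasing, so
$$h_{j+1}\le\tau h_j,\qquad\tau=\frac{\mathbb E(y_1^2-b^2)_+}{\mathbb E(b^2-y_1^2)_+}.$$
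Put $b_0=\sqrt\mu+\sqrt\nu$. We have $\mathbb Ey_1\le b_0$ [19], and $\operatorname{Var}y_1\le1$ by the Gaussian Poincaré inequality. Therefore $b^2-\mathbb Ey_1^2\ge b(b-b_0)-1\ge a^2-1>0$. This gives $\tau<1$ and $(1-\tau)h\le P\le h$.

*Step 3: $\tau\le1/2$.* By (9) and $h\ge P$ at one fixed large level, $\max f\gtrsim r^{1/6}$ at every size. The joint density of the ordered singular values is log-concave, and hence so is $f$. A log-concave density has variance $O((\max f)^{-2})$. So the standard deviation $\varsigma$ of $y_1$ is $O(r^{-1/6})$.

By (6) and (7), $b-b_0\gtrsim I^{1/2}r^{-1/6}$, which is at least $10\varsigma$ for large $I$. Thus
$$\mathbb E(y_1^2-b^2)_+\le2b\varsigma+1\le b(b-b_0)-1\le b^2-\mathbb Ey_1^2.$$
This gives $\tau\le1/2$, and so $f\asymp a\phi(I)$. Integrating with $dI=2a\,db$ gives the tail estimate. ∎

### A lemma on quadratic forms

Let $Q(z)=\sum_{j=2}^m\xi_j^2/(z^2-s_j^2)$, where the $\xi_j$ are further independent $\mathcal N(0,1)$ variables.

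**Lemma 1.** *(i) Let $u\le\beta<z$, where $\beta$ has large level, and put $\theta=(z^2-\beta^2)/2$. Then*
$$\mathbb E_ue^{\theta(Q(z)-1)}\lesssim\exp\Big(-\int_\beta^z(A(x)+a(x))\,dx\Big).$$
*(ii) If $u=A+B$ has parameter $a$ and large level, then $\mathbb E_u|uQ(u+1/a)-B|\lesssim a$.*

*Proof.* We have $f\asymp(D/a)^{1/2}e^{-I}$ with $D/a$ nonincreasing. Also $x-(\nu-\mu)/x=2B(x)$ and $\theta=\int_\beta^z(A+B)$. Hence
$$e^{-\theta}\big(h(z)/h(\beta)\big)^{1/2}\lesssim\exp\Big(-\int_\beta^z(A+a)\Big),\tag{10}$$
with $\asymp$ in place of $\lesssim$ when $z-\beta\lesssim1/a(\beta)$.

Integrating out $\xi$, then using (8) and Jensen's inequality, gives
$$\mathbb E_ue^{\theta Q(z)}=\mathbb E_u\prod_{j\ge2}\Big(\frac{z^2-s_j^2}{\beta^2-s_j^2}\Big)^{1/2}\le\Big(\frac{h(z)}{h(\beta)}\Big)^{1/2}.$$
This proves (i).

For (ii), put $\delta=1/a$, $\beta=u+\delta$, $z=u+2\delta$ and $G(s)=(\beta^2-s^2)_+/(z^2-s^2)$. A tilde refers to size $(m+1,n+1)$. At that size each point has the same $A$ and $B$, and $a^2$ is smaller by one.

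The law $\tilde{\mathbb P}_z$ is a law for $(s_1,\dots,s_m)$, and $\tilde{\mathbb E}_z\prod_{j\ge1}G(s_j)=\tilde h(\beta)/\tilde h(z)$. Under it, $s_1\le u$ has probability at least $1/2$, by (8) and Proposition 1. On that event $G(s_1)\ge1/4$, and the other values are conditionally dominated by $\mathbb P_u$. Since $G$ is decreasing,
$$\mathbb E_u\prod_{j\ge2}G(s_j)\le8\,\tilde h(\beta)/\tilde h(z).$$
Write $Q=Q(\beta)$. We have $\mathbb E_ue^{-\theta Q}=\mathbb E_u\prod_{j\ge2}G(s_j)^{1/2}$, so (10) at the larger size gives
$$\mathbb E_u\exp\big(\delta[(u+\tfrac32\delta)(1-Q)-A]\big)\lesssim1.$$
Part (i), applied to the pair $(u,\beta)$, gives
$$\mathbb E_u\exp\big(\delta[A-(u+\tfrac12\delta)(1-Q)]\big)\lesssim1.$$
Together these yield $\mathbb E_u|u(1-Q)-A|\lesssim a$, which is (ii). ∎

### Proof of Proposition 2

Refine the path so that each step adds one row or one column. Put $T_i=(s(m_i,n_i)-b_{m_i,n_i}(a)+1/a)_+$, and let $\mathcal F_i$ be generated by the $i$th matrix. Adding the accumulated negative drift to $T_i$ produces a nonnegative submartingale. Doob's inequality then gives
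$$\mathbb P(\max T_i\ge1/a)\le a\Big(\mathbb ET_{\rm last}+\sum_i\mathbb E\big(T_i-\mathbb E[T_{i+1}|\mathcal F_i]\big)_+\Big).\tag{11}$$
If $m'>m$, the hypothesis forces $m\ge2$, so $(m'-1)/(m-1)\le(m'/m)^2$. The same holds for $n$. Thus $I_{m_i,n_i}(a)\ge I\,mn/(m'n')\ge I-2$, and Proposition 1 gives $\mathbb ET_{\rm last}\lesssim\phi(I)/a$.

Consider a column step. The boundary rises by at most $1/(2A)$, where $A^2=n_i-1+a^2$. Suppose $T_i>0$. Let $u$ be the current norm, $\Delta$ its increment, and
$$\delta=1/a(u),\qquad U=(2u+\delta)(1-Q(u+\delta))_+.$$
Here $\xi$ is the new column, written in the current left singular basis. The secular equation is $\xi_1^2/(\Delta(2u+\Delta))=1-Q(u+\Delta)$. It implies
$$\Delta\ge\min\Big(\delta,\frac{\xi_1^2}U\Big)\ge\frac{\xi_1^2}{U+\xi_1^2/\delta}\ge\xi_1^2\Big(\frac1{2A}-\frac{U-2A+\xi_1^2/\delta}{4A^2}\Big).$$
The last step uses the tangent to $1/x$ at $2A$. As $\xi_1$ is independent of $U$ given $\mathcal F_i$,
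$$\frac1{2A}-\mathbb E[\Delta|\mathcal F_i]\le\frac{\mathbb E[(U-2A)_+|\mathcal F_i]+3a(u)}{4A^2}.$$
Lemma 1(ii) and $A(u)\le A+a(u)$ give $\mathbb E_u(U-2A)_+\lesssim a(u)$. Proposition 1 and the monotonicity of $I/a^2$ give $\mathbb E[a(u);T_i>0]\lesssim a\phi(I)$.

So the step contributes $O(a\phi(I)/n_i)$ to the sum in (11). By transposition, a row step contributes $O(a\phi(I)/m_i)$. The reciprocals $1/n_i$ and $1/m_i$ sum to at most $2\log\frac{m'n'}{mn}\le2/a^2$. ∎

### Proof of Proposition 3

We may assume that $\rho$ is large.

*Step 1: the case $\rho\ge a^3$.* The large matrix contains $N=\lfloor m'/m\rfloor\lfloor n'/n\rfloor\ge e^{2\rho/a^2}/4$ disjoint $m\times n$ blocks. They are independent, and each has the same joint law with $s(m',n')$. Average their exceedance indicators and apply Cauchy–Schwarz. The covariance of the two events is then $O(\phi(I)N^{-1/2})=O(\phi(I)e^{-\rho^{1/3}})$. From now on $\rho<a^3$.

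*Step 2: growth in one direction.* Let $Y$ be a $\mu\times\nu$ Gaussian matrix, and append $k$ Gaussian columns to $\operatorname{diag}(s,Y)$. Let $\Psi(s,z)$ be the probability that the result has norm at least $z$. We claim that if $s<z-\delta$, and $z-\delta$ has large level at size $(m,n+k)$, then
$$\Psi(s,z)\le\mathbb P\big(s(m,n+k)>z-2\delta\big)+C\exp\Big(-\int_{z-\delta}^z\Big[A(x)+a(x)-\frac{kx}{x^2-s^2}\Big]dx\Big).\tag{12}$$
The case $k=0$ is trivial. For $k\ge1$, rotate the new columns so that their first row is $(\chi_k,0,\dots,0)$. The Gram matrix of the rows becomes
$$\operatorname{diag}(s^2,\tilde Y\tilde Y^T)+(\chi_k,\xi)(\chi_k,\xi)^T,$$
where $\tilde Y$ is a $\mu\times(\nu+k-1)$ Gaussian matrix and $\chi_k,\xi,\tilde Y$ are independent. Embed $\tilde Y$ in an $m\times(n+k)$ Gaussian matrix with singular values $s_j$. On $\{s_1\le z-2\delta\}$, a norm of at least $z$ forces
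$$\frac{\chi_k^2}{z^2-s^2}+\frac{\xi_1^2}{z^2-s_1^2}+Q(z)\ge1.$$
Apply Chernoff's bound with $2\theta=z^2-(z-\delta)^2$. The first term contributes $\exp\int kx/(x^2-s^2)\,dx$, and the second contributes at most $2$. Lemma 1(i) handles the third. This proves (12).

We will also use an identity. If $x=A_1+B$, $x_0=A_0+B$ and $k=A_1^2-A_0^2>0$, then
$$\frac{kx}{x^2-x_0^2}=A_1-\frac{B(A_1-A_0)}{x+x_0}.\tag{13}$$

*Step 3: splitting the growth.* By transposition we may assume $A'/A\ge B'/B$. Put $\varepsilon=1-A/A'$ and $R=a^2\varepsilon$. Then $R\gtrsim\min(a^2,\rho)\ge\rho^{2/3}$. With $c$ a small constant, put
$$\eta=c\sqrt R/a,\qquad s_0=A+B+\eta,\qquad z_1=A+B'+2\eta.$$
Since $I_{m,n}(a)\ge I'\ge I$, Proposition 1 gives $\mathbb P(s(m,n)>s_0)\lesssim\phi(I)e^{-2a\eta}$.

Condition on $s(m,n)=u\le s_0$. By (8), the singular values are dominated by those of $\operatorname{diag}(s_0,Y)$. Appending Gaussian rows or columns preserves such domination, by rotation invariance and Weyl's inequalities.

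Append the rows first. Deleting the first row and column of the result leaves a Gaussian matrix $Y_1$. If the result has norm below $z_1$, interlacing shows that its singular values are dominated by those of $\operatorname{diag}(z_1,Y_1)$. Therefore
$$\mathbb P\big(s(m',n')\ge b'\mid s(m,n)=u\big)\le\Psi_{\rm rows}(s_0,z_1)+\Psi_{\rm cols}(z_1,b').$$
It remains to bound each term by $O(\phi(I')+e^{-c'\sqrt R})$.

*Step 4: the rows.* Use the transpose of (12) with $\delta=\eta$. Its first term is $O(\phi(I'))$, because $I_{m',n}(a)\ge I'$. For $x\ge z_1-\eta$, the point $x_0=b_{m,n}(a(x))$ is at least $s_0$, since $db/da$ is larger at the smaller size. By (13), the integrand is at least $a(x)\ge a$. The second term is thus $O(e^{-a\eta})$.

*Step 5: the columns.* Let $\delta\le\min(\eta,cI'/a)$, $x\in[b'-\delta,b']$ and $D=\min(A',B')$. Then $A(x)+a(x)\ge A'+3a/4$. Also $x-z_1\ge\varepsilon A'-3\eta$ and $x+z_1\ge b'+A+B'$. Since $\eta/\varepsilon=ca/\sqrt R$, identity (13) gives
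$$\frac{kx}{x^2-z_1^2}\le\Big(A'-\frac{\varepsilon D}4\Big)\Big(1+\frac{6\eta}{\varepsilon A'}\Big)\le A'-\frac{\varepsilon D}4+\frac a4.$$
So the integrand in (12) is at least $a/2+\varepsilon D/4$, and $\varepsilon D\asymp aR/I'$ by (6).

If $I'\ge\sqrt R$, take $\delta=\eta$. The level of $b'-2\delta$ is at least $I'/2$, so both terms of (12) are $O(e^{-c'\sqrt R})$.

If $I'<\sqrt R$, take $\delta=1/a$. The two terms are $O(\phi(I'))$ and $O(e^{-c'R/I'})=O(e^{-c'\sqrt R})$. ∎

### Proof of Theorem 1

The parameters $a_n$ are nondecreasing, and $\sum\omega_n=\infty$. Let $n_{i+1}$ be the first $n$ with $\sum_{n_i<t\le n}\omega_t\ge1$, and put $\phi_i=\phi(I_{n_i})$. These block sums lie in $[1,2]$. By monotonicity, $\mathcal S<\infty$ if and only if $\sum\phi_i<\infty$.

Proposition 2 applies on each block $[n_i,n_{i+1})$ with $a=a_{n_i}$. The Borel–Cantelli lemma settles the convergent case.

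For integers $k'\ge k\ge1$ and $a\ge1$,
$$\min\Big\{1,a^2\log\frac{k'}k\Big\}\lesssim a^2\log\frac{k'-1+a^2}{k-1+a^2},$$
as one checks separately for $k\le a^2$ and $k>a^2$. Summing with $a=a_{n_j}$ shows that $\rho\gtrsim j-i$ for the stages $n_i<n_j$. Proposition 3 then gives
$$\sum_{i,j\le N}\mathbb P(E_{n_i}\cap E_{n_j})\lesssim\Big(\sum_{i\le N}\phi_i\Big)^2+\sum_{i\le N}\phi_i.$$
In the divergent case, the Kochen–Stone lemma shows that the $E_n$ occur infinitely often with positive probability. The event that $s(m_n,n)\ge b_n$ infinitely often is invariant under finite permutations of the columns. By the Hewitt–Savage law it has probability one. ∎

## Appendix B. Proofs for the analysis

We drop the index $n$ where possible and put $\lambda=1+\alpha$. In an eigenbasis of $\mathbf\Sigma_p$,
$$\mathbf X^T\mathbf X/\sigma\succeq\lambda\Gamma^T\Gamma+Z^TZ,$$
where $Z$ is the $m\times n$ noise matrix and $\Gamma$ is an independent $q\times n$ Gaussian matrix.

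**Lemma 2.** *Let $q\ge1$ and assume (S1). Then almost surely $\ell_q/\sigma-1\ge\gamma+(1-o(1))(\alpha+\gamma/\alpha)$.*

*Proof.* Fix a small $\varepsilon>0$. We first show that, whenever $\sqrt{p/n}/\alpha$ is bounded above by a constant less than $1$,
$$\mathbb P\big(n\ell_q/\sigma<n+p+n\alpha+p/\alpha-5\varepsilon n\alpha\big)\le Ce^{-cn\min(\alpha,1)^2}.\tag{14}$$

Apply block bidiagonalization, as in [20], to the matrix formed by stacking $\sqrt\lambda\,\Gamma$ on $Z$. This compresses its symmetric dilation to a block tridiagonal matrix with zero diagonal. The off-diagonal blocks are the positive square roots of $q\times q$ Wishart matrices with $n,m,n-q,m-q,\dots$ degrees of freedom, the first multiplied by $\sqrt\lambda$. Put
$$t=\varepsilon\sqrt n\,\alpha/\lambda,\qquad n'=(\sqrt n-t)^2,\qquad p'=(\sqrt p-t)_+^2.$$
We may assume that $t$ is large. A $d\times q$ Gaussian matrix has smallest singular value at least $\sqrt d-\sqrt q-t/2$, except with probability $e^{-t^2/8}$ [19]. So, except with probability $Ce^{-ct^2}$, any fixed number of blocks dominate the scalars $\sqrt{\lambda n'},\sqrt{p'},\sqrt{n'},\sqrt{p'},\dots$. If $p'=0$ we use only the first block.

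Test on the vectors $v\otimes e$, with $v\ge0$ fixed and $e\in\mathbb R^q$. This bounds $(n\ell_q/\sigma)^{1/2}$ below by the top eigenvalue of the scalar tridiagonal matrix with these entries.

Put $\kappa=\sqrt{p'/n'}/\alpha$, which stays below a constant less than $1$. The infinite scalar matrix has the eigenvalue $z$ with $z^2=\lambda(n'+p'/\alpha)$, and the eigenvector
$$v_0=\sqrt{\lambda n'}/z,\qquad v_{2j+1}=\kappa^j,\qquad v_{2j+2}=\kappa^j(\sqrt{p'}+\kappa\sqrt{n'})/z.$$
Truncate $v$ after index $2j+1$ if $p'\le n'$, and after index $2j+2$ otherwise. The Rayleigh quotient drops by at most $2\kappa^{2j}\sqrt{n'p'}/z$. Its square therefore drops by at most $4\kappa^{2j}n\alpha$, which is at most $\varepsilon n\alpha$ for a fixed large $j$. Finally, $z^2\ge\lambda(n+p/\alpha)-4\varepsilon n\alpha$. This proves (14).

The stages with $\alpha>1$ are covered by (14) and Borel–Cantelli. For the others, take a geometric grid such that each large $n$ lies in $[N,(1+\varepsilon)N]$ for a grid point $N$. Recall that $\alpha$ depends only on $p$.

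Fix $(N,p)$, and project the later observations on the top $q$-dimensional eigenspace of the first $N$. The projections have covariance at least $\sigma\mathbf I$. Apply the maximal Bernstein inequality to the $q^2$ entries of their whitened Gram matrix. It shows that $n\ell_q/\sigma$ grows by at least $n-N-\varepsilon N\alpha$ from time $N$ to time $n$, for all $n$ in the interval, except with probability $Ce^{-cN\alpha^2}$.

Combining this with (14) at $N$ gives the bound in (14) throughout the interval, with $7\varepsilon$ in place of $5\varepsilon$. By (S1), the pairs that occur satisfy $N\alpha^2\ge p/2+KL_N$ eventually, for every $K$. The failure probabilities are therefore summable over $(N,p)$. ∎

**Lemma 3.** *Assume (S1), and let $b$ have level $I_0\le I\le\bar I_n:=3\log r_n+3L_n$ at size $(m_n,n)$. Then $\mathbb P(n\ell_{q+1}/\sigma>b^2)\gtrsim\phi(I)$ for large $n$.*

*Proof.* For $q=0$ this is Proposition 1. Otherwise condition on $s_1=u\in[b+1/a,b+2/a]$, an event of probability $\gtrsim\phi(I)$. By (8), $s_2<b$ with conditional probability at least $3/4$.

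Let $g_j$ be the image under $\Gamma$ of the $j$th right singular vector of $Z$, and put $\beta=u+1/a(u)$. When $s_2<b$,
$$H:=\Gamma(b^2-Z^TZ)^{-1}\Gamma^T\succeq\sum_{j=2}^n\frac{g_jg_j^T}{\beta^2-s_j^2}-\frac au\,g_1g_1^T.$$
Apply the transpose of Lemma 1(ii) to finitely many directions in $\mathbb R^q$, and polarize. By Markov's inequality, with conditional probability at least $1/2$ we have both $s_2<b$ and $uH\succeq(A(u)-Ca)\mathbf I$.

By (S1), $n\min(\alpha,1)^2$ is $\gtrsim r_n$ and is much larger than $L_n$. So (7) gives $a=o(\sqrt n\,\alpha/\lambda)$. Hence
$$\lambda(A(u)-Ca)-u\ge\alpha\sqrt n-\sqrt p-C'\lambda a>0,$$
which gives $\lambda H\succ\mathbf I$.

By the inertia formula for Schur complements, the number of eigenvalues of $Z^TZ+\lambda\Gamma^T\Gamma$ above $b^2$ is $\#\{j:s_j>b\}$ plus the number of eigenvalues of $\lambda H$ above $1$. This total is $1+q$. ∎

### Proof of Theorem 2

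By Lemma 2, (S2) and (2), almost surely
$$IC(0)>IC(1)>\dots>IC(q)\quad\text{for all large }n.\tag{15}$$

We record three facts about (5).

- Above level $I_0$, each term decreases with the level.
- Shifting the levels by a constant changes the terms by bounded factors.
- The series converges for the levels $\bar I_n$. Terms with $p_n=p_{n-1}$ are $O(1/(n\log^2n))$ by (7), and the others are at most $p_n^{-3}+n^{-3}$.

**Part (b).** By (R), there is a nondecreasing $I_n^+\ge\max(I_n,I_0)$ within a bounded distance of $I_n$. The series diverges for the levels $\min(I_n^+,\bar I_n)$. By (1), Lemma 3 and Theorem 1, with positive probability $(n\ell_{q+1}/\sigma)^{1/2}$ exceeds the corresponding threshold infinitely often.

Almost surely it exceeds the threshold of level $\bar I_n$ only finitely often. So $n\ell_{q+1}/\sigma>b_n^2$ infinitely often with positive probability, and by the Hewitt–Savage law this probability is one. Now (2) and (15) give the claim.

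**Part (a).** We show that eventually $IC(q+j)>IC(q)$ for all $1\le j\le\mu=m-1$. These differences increase with $C_n$. By the three facts, we may therefore assume that $I_n$ is nondecreasing and $I_n\le\bar I_n$.

Convergence and monotonicity give $\phi(I_n)\log n=O(1)$, so $I_n\ge(1-o(1))L_n$. As $I\le a^2+a^3/\sqrt\nu$, eventually $a_n^2\ge0.9L_n$. Put
$$W=b^2-n=2AB+\mu+2a^2-1,\qquad d_i=n\ell_{q+i}/\sigma-n,\qquad\vartheta_i^2=(m-i)/\mu.$$
Then $W^2\ge4n(\mu+a^2)$. By (2), we must show
$$\sum_{i\le j}d_i^2<W^2\sum_{i\le j}\vartheta_i^2\qquad(1\le j\le\mu).\tag{16}$$

Let $E_n=\mathbf\Sigma_p^{-1/2}\mathbf{XX}^T\mathbf\Sigma_p^{-1/2}-n\mathbf I$, with eigenvalues $e_1\ge\dots\ge e_p$. Since $\mathbf\Sigma_p\succeq\sigma\mathbf I$, and by (1), we have $e_{q+i}\le d_i\le e_i$. So the $|d_i|$ are bounded by the moduli of eigenvalues with distinct indices. The left side of (16) is thus at most $\Phi_j(E_n)^2$, the sum of the $j$ largest squared eigenvalues.

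*Step 1: a time grid.* Cut time into consecutive cells. The cell starting at $N$ is the longest interval on which $p_n=p_N$ and $n\le N(1+R^{-10})$, where $R=r_N+L_N$. Below, $r,L,a,b,I,W$ are evaluated at $N$. This suffices for (16), because $W_n\ge W_N$ on the cell.

For each $r$, at most $O((r+\log k)^{10})$ cells start in $[2^k,2^{k+1})$. Hence events of probability $O(r^{-12}e^{-1.01L})$, one for each cell, occur only finitely often. We call such events *negligible*.

A cell with more than one point has $N\ge R^{10}$ and $p\le R$. The maximal Bernstein inequality bounds every entry of $E_n-E_N$ by $\sqrt N/R^2$ on the cell, except with probability $O(R^2e^{-cR^3})$. So, outside a negligible event,
$$\|E_n-E_N\|_F\le\sqrt N/R\quad\text{on the cell}.\tag{17}$$

We also use Adamczak's inequality [21, Thm. 4]. For the norm $T$ of a sum of independent centered vectors $\zeta_i$ with weak variance $v$, it gives
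$$\mathbb P(T\ge1.01\,\mathbb ET+t)\le e^{-t^2/(2.05v)}+3\exp\big(-ct/\|\max_i\|\zeta_i\|\|_{\psi_1}\big).$$
For $T=\Phi_j(E_N)$ we have $v\le2N$, and the $\psi_1$ norm is $O(p\log N)$.

*Step 2: cells with $\mu\le\varepsilon L$.* Here $\varepsilon$ is a small constant. We have $\mathbb E\Phi_3(E_N)\le\sqrt3\,\mathbb E\|E_N\|\lesssim\sqrt{Np}$. Take $t=2.1\sqrt{NL}$ and use (17). Outside a negligible event,
$$\Phi_3(E_n)^2\le5NL<\tfrac32W^2.$$
For $2\le j\le\mu$,
$$\Phi_j^2\le\max(1,j/3)\,\Phi_3^2,\qquad\sum_{i\le j}\vartheta_i^2\ge\frac{j+1}2\ge\frac32\max(1,j/3).$$
So (16) holds for $j\ge2$. If $d_1\ge0$, the case $j=1$ follows from (1) and Theorem 1 at stage $n$. If $d_1<0$, then $d_1^2\le(d_1^2+d_2^2)/2<W^2$.

*Step 3: cells with $\mu>\varepsilon L$.* Now $I\le\bar I_N\lesssim r$, so $a^2\lesssim r$ and $I\asymp a^3/\sqrt r$. Take $t=0.01\sqrt N\,p$ for the Frobenius norm. Outside a negligible event,
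$$\sum_id_i^2\le\|E_n\|_F^2\le1.1N\mu^2\le0.3\mu W^2.$$
This proves (16) for $j>2m/5$, where $\sum_{i\le j}\vartheta_i^2\ge(0.32-o(1))m$. It also shows that a negative $d_j$ with $j\le2m/5$ has $d_j^2\le W^2/2<\vartheta_j^2W^2$.

It remains to show $d_j<\vartheta_jW$ for $j\le2m/5$. By (1) and (17), it is enough to prove
$$s_j(m,N)<b^{(j)}-1/R,\qquad b^{(j)}:=\sqrt{N+\vartheta_jW}.\tag{18}$$
Replacing $(\mu,a)$ by $(\vartheta_j^2\mu,\vartheta_ja)$ multiplies $W$ by at most $\vartheta_j$. Hence
$$b^{(j)}\ge b_{m-j+1,N}(\vartheta_ja).\tag{19}$$
Let $K$ be a large constant, and put $J=K\sqrt r/a$.

For $j\le J$, (19) gives $b-b^{(j)}\le(1-\vartheta_j)(B+a)\lesssim j/\sqrt r\le K/a$. Also $1/R\lesssim1/a$. Apply Theorem 1 to the levels $I_n-K'$. It gives $s(m,N)<b-K'/(2a)$ eventually, for every constant $K'$. This proves (18) for $j\le J$.

For $j>J$, iterating (8) gives
$$\mathbb P(s_j(m,N)\ge x)\le\prod_{i=0}^{j-1}\mathbb P(s(m-i,N-i)\ge x).$$
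Only $j\le r$ need be considered, since $s_j=0$ otherwise. Take $x=b^{(j)}-1/R$. If $j-1-i\le a^2/4$, then (19) and $\vartheta_j^2\ge1/2$ give $b^{(j)}\ge b_{m-i,N-i}(a/2)$. The latter point has level at least $I/8$, so the $i$th factor is at most $e^{-I/10}$.

There are at least $\min(J,a^2/4)$ such factors. As $JI\asymp Ka^2$ and $I\to\infty$, the product is eventually at most $e^{-cKa^2}$. Since $a^2\gtrsim L+r^{1/3}$, the union over $j\le r$ is negligible when $K$ is large. This proves (18), and with it (16). ∎

### Proof of Corollary 1

By Lemma 2 and (S2), each $\ell_k$ with $k\le q$ eventually exceeds its threshold by at least $c\sigma\alpha_n$. So $\tilde\ell_k$ exceeds the threshold too. By (1) and Theorem 1, eventually $\tilde\ell_{q+1}\le\ell_{q+1}<\sigma b_n^2/n$. ∎

### Proof of Corollary 2

If $C_n$ is bounded, so is $I_n$, and both series diverge. Suppose next that $C_n\to\infty$ and $C_n\le\log n$. Expanding (3) gives
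$$a_n^2=\frac\mu2C_n-\mu+o(1),\qquad I_n=\frac\mu2(C_n-\log C_n)+O(1).$$
Thus (R) holds, and $\omega_n\phi(I_n)\asymp n^{-1}C_n^{(\mu+1)/2}e^{-\mu C_n/2}$. Theorem 2 applies.

In general, replace $C_n$ by $\min(C_n,\log n)$. The penalty $\log n$ has a convergent series, so convergence is unaffected. In the convergent case, restoring the larger penalty preserves (16), and (15) still holds. In the divergent case, only finitely many overestimates occur at stages where the minimum equals $\log n$. ∎

### Proof of Corollary 3

For (i), let $c>1$. By (7), for some $\delta>0$ the $n$th term of (5) is
$$O\Big(r_n^{-\delta}(\log n)^{-1-\delta}\Big[\frac1n+\log\frac{m_n}{m_{n-1}}\Big]\Big).$$
This is summable, because $r_n$ is at least a fixed positive power of $m_n$. For $c\le1$, the lower bound in (7) shows that the terms are $\gtrsim1/(n\log n)$.

For (ii), apply the inequality behind (19) at size $(p,n)$ with $j=q+1$. It shows that the penalty (4) has
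$$I_n\ge\Big(1-\frac q{p-1}\Big)^{3/2}c\Lambda_n\ge c'\Lambda_n$$
eventually, for some $c'>1$. Since $p/L_n\to\infty$, the second half of (S1) follows from the first.

The point $b$ in (4) has $a^2=o(r_n)$ by (7). Hence $\sqrt{2\gamma_nC_n}=\gamma_n+(2+o(1))\sqrt{\gamma_n}$, and (S2) holds. So (15) holds, and (16) follows from (i) by monotonicity in the penalty. ∎
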